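\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\End}{End}

\title{Complete Templates for Linearizing Change-Of-Bases Abstractions of Polynomial ODEs and Programs over $\Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

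\begin{abstract}
We study linearizing change-of-bases abstractions, which describe a non-linear system through finitely many functions of the state that obey affine dynamics. An iteration due to Sankaranarayanan finds the largest such abstraction inside a given template space. It loses a function of the template whenever that function needs auxiliary functions from outside.

We remove this limitation for polynomial systems with rational coefficients. From the system and a degree $k$, we compute a degree $N$ such that the iteration, started at degree $N$, keeps every polynomial of degree at most $k$ that occurs in any linearizing abstraction. This holds in every dimension for all ODEs and all transition systems. It also holds for hybrid systems in which each strongly connected component has either only nonsingular updates or only linearizable flows. Consequently, for an arbitrary polynomial hybrid system over $\Q$, one can decide whether some linearizing abstraction keeps all the state variables. As in the original method, closure is required on the whole state space, regardless of guards and initial conditions. We give no complexity bound.
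\end{abstract}

\section{Introduction}

This paper determines which polynomials can take part in a linearizing \emph{change-of-bases} (CoB) abstraction. Such an abstraction is given by a finite-dimensional space of functions that is \emph{closed}: up to added constants, it contains the Lie derivatives of its elements and their compositions with the discrete updates. A basis of the space then obeys affine dynamics, and invariants of the affine system yield invariants of the original one.

The main theorem of Sankaranarayanan~\cite[Section 2.6]{S12} starts from a finite-dimensional template $V_0$. It shows that a descending iteration reaches the largest closed subspace $V^*\subseteq V_0$. This is completeness for abstractions \emph{all} of whose components lie in $V_0$. When a function of interest is discarded, one does not learn whether a larger template would have kept it.

We answer this question for affine abstractions (the case $d=1$ of~\cite{S12}) of polynomial systems with rational coefficients. Given $k$, we compute a template that captures every polynomial of degree at most $k$ lying in \emph{any} closed space, whatever the number and the form of its other elements. We do so for
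\begin{enumerate}
\item[(a)] all ODEs (Theorem~\ref{thm:ode});
\item[(b)] all transition systems, with any number of locations and of possibly non-invertible updates (Theorem~\ref{thm:main});
\item[(c)] hybrid systems in which every strongly connected component has only nonsingular updates or only linearizable flows (Theorem~\ref{thm:main}). These include all switched systems and all hybrid systems with affine flows.
\end{enumerate}
If the abstraction has to keep all the state variables, its existence is decidable without the restriction in (c) (Corollary~\ref{cor:state}).

\subsection{Motivating Examples}

The first example shows that the dimension and the degree of an ODE do not suffice to choose a template.

\begin{example}\label{ex:ode}
Let $\dot u=-u^2$ and $\dot x=m\,ux$, with $m\in\Q$. The $j$th Lie derivative of $x$ is
\[ m(m-1)\cdots(m-j+1)\,u^jx . \]
If $m$ is a positive integer, then $x,ux,\dots,u^mx$ span a closed space, yet every template of degree at most $m$ loses $x$. If $m$ is not a natural number, no closed space contains $x$. A complete template must therefore depend on the arithmetic of the coefficients.
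\end{example}

For programs, the interaction between branches is a further difficulty.

\begin{example}
Write $z$ for $y-x^2$, and consider a loop with the two branches
\[ (x,y):=(x+z,\ y+2xz+z^2), \qquad (x,y):=(z,\ z^2). \]
The variables depend on each other non-linearly, and the second branch is not invertible. Nevertheless $x,z,x^2,xz,z^2$ span a closed space that contains $x$ and $y$. In contrast, the branches $(x,y):=(x+y^2,y)$ and $(x,y):=(x,y+x^2)$ can each be linearized alone, but alternating them produces unbounded degrees.
\end{example}

\subsection{Related Work}

For ODEs, a closed space that contains the state variables is called a super-linearization. Its existence amounts to local finiteness of a derivation, for which planar criteria are classical~\cite{vdE}. Belabbas and Chen~\cite{BC} give a sufficient condition in any dimension. For several vector fields, Belabbas~\cite{B26} proves that a common super-linearization exists exactly when every element of the generated Lie algebra is locally finite. This is a criterion with infinitely many conditions. Lyakhov~\cite{Ly} decides the related question of finite dimensionality of that Lie algebra in at most two variables.

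\paragraph{Discrete Systems:} Loops that are solvable in a syntactic sense can be linearized~\cite{OBP}. For other loops, Amrollahi et al.~\cite{ABKKMS} and Cyphert and Kincaid~\cite{CK} find well-behaved polynomial combinations of the variables under a degree bound fixed in advance. Sontag~\cite{So} characterizes finite dimensionality of the observation space in terms of input-output behavior. Boundedness of degrees is well understood in the plane, for one map~\cite{FM} and for finitely generated groups~\cite{LPU}. These results do not provide a complete template in arbitrary dimension.

\paragraph{Techniques:} Hrushovski, Ouaknine, Pouly and Worrell~\cite{HOPW} compute the Zariski closure of a matrix semigroup. From them we take the descending induction on rank, the graph of rank-preserving products, and the encoding of locations. The chain of irreducible sets in Lemma~\ref{lem:group} goes back to~\cite{DJK}. In those papers the matrices are the input. Here both the matrices and their size are unknown, so all bounds must come from the dimension of the state space. Flows are replaced by discrete updates in~\cite{MOPW} in the linear case. Reduction modulo primes is used as in Bass and Lubotzky~\cite{BL}. Our tangent cone tests are in the spirit of the low power theorems of differential and difference algebra~\cite{Ri,Co}, and the descent that ends Lemma~\ref{lem:tower} is a standard argument of Liouville theory~\cite{Ro}.

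\paragraph{Organization:} Section~\ref{sec:ode} treats ODEs. Section~\ref{sec:disc} treats loops with one transition, then loops with several, and finally general discrete and hybrid systems. Section~\ref{sec:concl} lists what remains open.

\section{Complete Templates for ODEs}\label{sec:ode}

\subsection{Preliminaries: Finite Functions}

Let $x=(x_1,\dots,x_n)$. A polynomial vector field acts on functions by its Lie derivative $D$. A finite-dimensional space $V$ of smooth functions on $\R^n$ is \emph{closed} if $DV\subseteq V+\R$. By~\cite{S12}, the bases of closed spaces are the linearizing CoB transformations.

\begin{definition}
Given some linear operators on functions, the \emph{orbit} of $f$ is the smallest vector space that contains $f$ and is stable under them. We call $f$ \emph{finite} if its orbit has finite dimension.
\end{definition}

A polynomial lies in some closed space exactly when it is finite, that is, when the degrees in its orbit are bounded. Suppose that the system has rational coefficients, and write $f=\sum c_if_i$ with $f_i\in\Q[x]$ and the $c_i$ linearly independent over $\Q$. Comparing degrees shows that $f$ is finite exactly when every $f_i$ is. Hence the finite polynomials are spanned by rational ones, and we may work over $\C$.

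Closures are Zariski closures, and valuations are trivial on $\C$. For a valuation $v$ on a field $L$, we write $\gr L=\bigoplus_e\{v\ge e\}/\{v>e\}$, and $\bar a$ for the leading form of $a$. A derivation $\delta$ is \emph{$v$-bounded} if $v(\delta a)\ge v(a)$ for all $a$. We use the following standard facts.

\begin{description}
\item[(F1)] Let $Z\subseteq\C^N$ be irreducible of dimension $r\ge1$, with $0\in Z$. Its tangent cone at $0$ is the set of limits of secants through $0$, and has pure dimension $r$~\cite{CLO}. For each component $C$ of the cone, the normalized blow-up gives a discrete valuation $v$ on $\C(Z)$ such that the coordinates have $v\ge1$ and their classes in $\{v\ge1\}/\{v>1\}$ satisfy exactly the equations of $C$.
\item[(F2)] A derivation that is bounded for a discrete valuation stays bounded for any extension of the valuation to a finite field extension. Indeed, in residue characteristic zero the completed extension is an unramified one followed by a root of a uniformizer. Also, a derivation of a finitely generated $\C$-algebra preserves each minimal prime.
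\item[(F3)] Images, irreducible components, initial ideals and degrees of varieties over $\overline\Q$ are computable. Closures of images, tangent cones and dimensions are first-order definable over $\R$, uniformly in parameters. By Tarski's theorem, we can decide whether a subset of $\C$ defined in these terms is finite, and list it if so. Such a set is finite if it is countable.
\end{description}

\subsection{Orders of Vanishing}

In this subsection and the next, $K$ is a finitely generated field over $\C$ of transcendence degree at most $n$, and $D$ is a $\C$-derivation of $K$. Let $f\in K$. If $Df\in\C f$, the orbit has dimension at most one, and we put $E(f)=\emptyset$. Otherwise let
\[ s=f/Df,\qquad \delta=sD . \]
If $f$ behaves like $t^m$ along a solution, then $Ds$ tends to $1/m$. The next definition detects such limits from finitely many derivatives. For $\kappa\in\C$ put
\[ z_0=s,\qquad z_1=Ds-\kappa,\qquad z_{j+1}=\delta z_j\quad(j\ge1), \]
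so that $\delta z_0=(\kappa+z_1)z_0$. The elements $z_0,\dots,z_j$ generate the same field as $s,Ds,\dots,D^js$. For $j\ge n$ this is the differential field $L$ generated by $s$. Let $r\ge1$ be its transcendence degree, and let $Z_\kappa$ be the variety of the relations among $z_0,\dots,z_{n+1}$.

\begin{definition}
The set $E(f)$ consists of those $\kappa$ for which $0\in Z_\kappa$ and the tangent cone of $Z_\kappa$ at $0$ still has dimension $r$ after the last coordinate is projected away.
\end{definition}

Let $X_j\subseteq\PP^j$ be the variety of the homogeneous relations among $f,Df,\dots,D^jf$. If $f\neq0$ is finite with orbit $V$, let $X\subseteq\PP(V^\vee)$ be the variety of the homogeneous relations among the elements of $V$, where $V^\vee$ is the dual space. Put
\[ m(f)=\max_{\xi\in X}\ \min\{j:\ \xi(D^jf)\neq0\}. \]

\begin{lemma}\label{lem:order}
Let $f\neq0$ be finite with orbit $V$, and let $m=m(f)$.
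\begin{enumerate}
\item[(1)] If $j\ge\max(m,n+1)$, then $\dim V\le\deg X_j+n$.
\item[(2)] If $m\ge1$, then $1/m\in E(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The linear projection $X\to X_j$ has no base point, since $j\ge m$. It is birational, since $Df/f$ and its first $n$ derivatives generate $\C(X)$. Hence $\deg X=\deg X_j$. The variety $X$ is irreducible and spans $\PP(V^\vee)$, so $\dim V\le\deg X+\dim X$.

(2) Let $\kappa=1/m$ and $a_j=s^jD^jf/f$. Then $a_0=a_1=1$, and differentiation gives
\[ a_{j+1}=\delta a_j+(1-j\,Ds)\,a_j . \]
By induction, $a_{j+1}+z_j$ is a polynomial in $z_1,\dots,z_{j-1}$ for $j\ge1$. Therefore
\[ A:=\C[z_0,z_1,\dots]=\C[s,a_2,a_3,\dots]. \]
A recurrence $D^df=\sum_{i<d}c_iD^if$ gives $a_{j+d}=\sum_{i<d} c_is^{d-i}a_{j+i}$, so $A$ is finitely generated.

Choose $\xi$ attaining $m$, and put $G(t)=\sum_j\xi(D^jf)t^j/j!=ct^m+\cdots$, where $c\neq0$. The homogeneous relations among the $D^jf$ are stable under $D$, so the derivatives $G^{(j)}$ satisfy them. This gives a homomorphism $A\to\C((t))$ that sends $s$ to $G/G'=t/m+\cdots$ and turns $\delta$ into $(G/G')\,d/dt$. Every $z_j$ is sent into $t\C[[t]]$. Hence the $z_j$ generate a maximal ideal $\mathfrak m$ of $A$, which is stable under $\delta$.

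By (F2), $\delta$ acts on the coordinate ring of each component $C$ of the tangent cone at $\mathfrak m$. On the classes of the $z_j$ it acts by $z_0\mapsto\kappa z_0$ and $z_j\mapsto z_{j+1}$ for $j\ge1$. So once some $z_{j+1}$ is algebraic over $z_0,\dots,z_j$ on $C$, all later ones are too. Thus $z_0,\dots,z_n$ have transcendence degree $\dim C=r$ on $C$. Since $C$ projects into the tangent cone of $Z_\kappa$, we get $\kappa\in E(f)$.
\end{proof}

\subsection{Rationality of the Exponents}

We need to bound $m(f)$ for all finite $f$ in a template, without knowing which elements are finite. We first show that $E(f)$ is small on a larger class of functions.

\begin{definition}
Let $\cL$ be the smallest $D$-stable subfield of $K$ that contains $\C$, is algebraically closed in $K$, and contains every $g\in K$ with $Dg-\lambda g\in\cL$ for some $\lambda\in\C$.
\end{definition}

If $q\neq0$ is a polynomial and $q(D)g\in\cL$, then $g\in\cL$, as one sees by factoring $q$. In particular, $\cL$ contains all finite elements. As $K$ is finitely generated, there is a chain of differential fields $\C=L_0\subseteq\dots\subseteq L_h=\cL$ in which each step is either finite or of the form
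\begin{equation}\label{eq:step}
L_{i+1}=L_i(g),\qquad Dg=\lambda g+b,\quad \lambda\in\C,\ b\in L_i .
\end{equation}

\begin{lemma}\label{lem:tower}
If $f\in\cL$, then $E(f)\subseteq\Q$.
\end{lemma}

\begin{proof}
Let $0\neq\kappa\in E(f)$. By (F1) there is a discrete valuation $v$ on $L$ with $v(z_j)\ge1$ for $j\le n+1$. Moreover, there is a transcendence basis $(z_i)_{i\in I}$, with $I\subseteq\{0,\dots,n\}$, on which $v$ is the order at the origin. The derivations $z_i\partial/\partial z_i$ are $v$-bounded on $L$ by (F2). Hence so is $\delta=\sum_{i\in I}(\delta z_i/z_i)\,z_i\partial/\partial z_i$.

We extend $v$ along the fields $LL_i$, keeping $\delta$ bounded. For a finite step, use (F2). For a transcendental step~\eqref{eq:step}, choose a value $v(g)\le v(b)$ in the value group and put $v(\sum c_jg^j)=\min_j\,(v(c_j)+jv(g))$. Then $v(\delta g)\ge v(g)$, as required. Finally, extend $v$ and $D$ to an algebraic closure of $\cL$.

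With $e=v(s)>0$, we now have $v(Da)\ge v(a)-e$ for all $a$. So $D$ induces a derivation $\bar D$ of degree $-e$ on the graded ring. Let $L_i^a$ be the algebraic closure of $L_i$, and let $M_i$ be the fraction field of $\gr L_i^a$.

We claim that $M_{i+1}$ is algebraic over $M_i(\bar u)$, for some $\bar u$ with $\bar D\bar u\in M_i$. An algebraic extension of valued fields induces an algebraic extension of graded rings, so we need only look at $L_i^a(g)$. Its non-zero elements are products and quotients of elements of $L_i^a$ and of factors $g-c$ with $c\in L_i^a$. If all these factors have leading forms in $\gr L_i^a$, we are done. Otherwise take $u=g-c_0$ with $\bar u\notin\gr L_i^a$. The leading form of $u-c$ is then $\bar u$, $-\bar c$ or $\bar u-\bar c$. Moreover $Du=\lambda u+b'$ with $b'\in L_i^a$. Since $e>0$, the term $\lambda u$ does not contribute to $\bar D\bar u$. This proves the claim.

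Put $t=\bar s/\kappa$. From $v(Ds-\kappa)>0$ and $Df=f/s$ we obtain
\[ \bar Dt=1,\qquad \bar D\bar f/\bar f=1/(\kappa t). \]
Say that a field has property $(*)$ if it contains some $y\neq0$ with $\bar Dy/y=j/(\kappa t)$ for an integer $j\ge1$. Thus $M_h$ has it. The property descends along the fields $M_i(t)$. Through an algebraic step, take the norm of $y$. Through a transcendental step $\bar u$, write $y=c\,P(\bar u)/Q(\bar u)$ with $P,Q$ monic. The logarithmic derivatives of $P(\bar u)$ and $Q(\bar u)$ have negative degree in $\bar u$, so $\bar Dc/c=\bar Dy/y$. Hence $M_0(t)=\C(t)$ has property $(*)$, and the residue at $t=0$ gives $j/\kappa\in\Z$.
\end{proof}

\begin{corollary}\label{cor:point}
Given $K$, $D$ and $f$ defined over $\overline\Q$, one can compute a number that bounds the dimension of the orbit of $f$, provided that $f$ is finite.
\end{corollary}

\begin{proof}
If $f$ is finite, then $E(f)$ is finite by Lemma~\ref{lem:tower} and (F3), and Lemma~\ref{lem:order} gives the bound. If $E(f)$ is infinite, any output will do.
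\end{proof}

\subsection{Deforming a Finite Function}

The next lemma serves both ODEs and programs. Let $T$ be either a $\C$-derivation or a $\C$-endomorphism of the field $K$. Let $r(f)$ be the transcendence degree of $\C(f,Tf,\dots)$. The first $r(f)$ terms form a transcendence basis, so $r(f)\le r$ is equivalent to
\begin{equation}\label{eq:rank}
df\wedge dTf\wedge\dots\wedge dT^rf=0 .
\end{equation}
In a finite-dimensional space $W\subseteq K$, this equation defines a variety $W_r$.

\begin{lemma}\label{lem:deform}
Let $f\in W$ satisfy $q(T)f=0$ for a polynomial $q$, and let $r=r(f)$. Let $f_\eps=f+\eps g_1+\eps^2g_2+\cdots$ be a formal curve in $W_r$. Let $L\subseteq K$ be a $T$-stable subfield over $\C$, algebraically closed in $K$, that contains $f,g_1,\dots,g_{k-1}$. Then $q(T)g_k\in L$.
\end{lemma}

\begin{proof}
Write $f_j=T^jf$. Let $F\subseteq L$ be the algebraic closure of $\C(f_0,\dots,f_{r-1})$ in $K$; it is $T$-stable. By Hensel's lemma there is a unique $\C$-homomorphism $\iota:F\to K[[\eps]]$ that is the identity modulo $\eps$ and sends $f_j$ to $T^jf_\eps$ for $j<r$. By uniqueness, its coefficients of $\eps^0,\dots,\eps^{k-1}$ lie in $L$. Its coefficient of $\eps^k$ therefore defines a derivation $\eta:F\to K/L$.

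Suppose that $u\in K[[\eps]]$ satisfies $d\iota f_0\wedge\dots\wedge d\iota f_{r-1}\wedge du=0$, where $d$ acts on the coefficients. Then its constant term $u_0$ lies in $F$, and $(u-\iota u_0)/\eps$ satisfies the same equation. By~\eqref{eq:rank} this applies to $u=T^rf_\eps$. Repeating the step gives $T^rf_\eps=\sum_i\eps^i\iota(u_i)$ with $u_i\in F$ and $u_0=f_r$. Comparing the coefficients of $\eps^k$, we find that
\[ \eta(f_j)\equiv T^jg_k \pmod L \]
holds for $j=r$, as it does for $j<r$.

Hence $\eta T-T\eta$ vanishes on $f_0,\dots,f_{r-1}$. It is a derivation $F\to K/L$, where $F$ acts through $T$ in the case of an endomorphism. So it vanishes on $F$, and $q(T)g_k\equiv\eta(q(T)f)=0$.
\end{proof}

We apply the lemma through the following observation. Any point of an irreducible variety $Y\subseteq W$ is joined to a given $f\in Y$ by an irreducible curve in $Y$, and that curve lies in the span of the coefficients of a formal branch at $f$. Thus a subspace contains $Y$ if it contains the coefficients of all formal curves in $Y$ through $f$.

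\subsection{Computing the Template}

\begin{theorem}\label{thm:ode}
Given a polynomial vector field over $\Q$ and an integer $k$, one can compute $N$ such that every finite polynomial of degree at most $k$ has an orbit of degree at most $N$. Hence the iteration of~\cite{S12}, started from all polynomials of degree at most $N$, keeps every polynomial of degree at most $k$ that belongs to any closed space.
\end{theorem}

\begin{proof}
Take $K=\C(x)$. Let $W$ be the space of polynomials of degree at most $k$, and let $P$ be its unknown subspace of finite elements. For each $r\le n$ and each irreducible component $Y$ of $W_r$, use (F3) to decide whether $E(Y)=\bigcup_{f\in Y}E(f)$ is finite. Let $j\ge n+1$ bound all the integers $m$ for which $1/m$ lies in one of the finite sets $E(Y)$.

We claim that $m(f)\le j$ for all non-zero $f\in P$. Choose $f\in P$ with $r=r(f)$ maximal. Then $P$ lies in a component $Y$ of $W_r$. By Lemma~\ref{lem:deform} with $L=\cL$ and induction, every formal curve in $Y$ through $f$ has its coefficients in $\cL$. Therefore $Y\subseteq\cL$. By Lemma~\ref{lem:tower} we have $E(Y)\subseteq\Q$, so $E(Y)$ is finite. The claim now follows from Lemma~\ref{lem:order}(2).

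Let $e\ge1$ bound the degrees in $W,DW,\dots,D^jW$. B\'ezout's inequality gives $\deg X_j\le e^n$. By Lemma~\ref{lem:order}(1), the orbit of each $f\in P$ is spanned by the $D^if$ with $i<e^n+n$, whose degrees we can bound. The last assertion holds because the iteration returns the largest closed subspace of the template.
\end{proof}

\begin{example}
In Example~\ref{ex:ode}, take $f=x$ and $m\neq0$. Then $s=1/(mu)$ and $Ds=1/m$. The variety $Z_\kappa$ is a line parallel to the $z_0$-axis, and it contains the origin only for $\kappa=1/m$. Thus $E(x)=\{1/m\}$ reads off the coefficient that governs the size of the abstraction.
\end{example}

\section{Complete Templates for Discrete and Hybrid Systems}\label{sec:disc}

\subsection{Words and Their Eigenvalues}

Fix finitely many polynomial updates $\Q^n\to\Q^n$. A \emph{word} $w$ is a sequence of updates. Executed from left to right, it defines a map $F_w$, and it acts on polynomials by $wf=f\circ F_w$. Then $(ww')f=w(w'f)$. The kernels of the powers $w^j$ on $\C[x]$ form an increasing chain of prime ideals, which stops at its first repetition. So $w$ is injective on $w^n\C[x]$.

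An invertible linear map is \emph{neat} if its eigenvalues generate a torsion-free group. We use the following facts on algebraic groups~\cite{Bo}. A closed subsemigroup of $\GL(V)$ is a group. The closure of the powers of a neat map is a connected commutative group, and the character group of its maximal torus is the group generated by the eigenvalues. A connected commutative linear group acting on a non-empty projective variety has a fixed point.

\begin{lemma}\label{lem:neat}
Given words $s_1,\dots,s_r$, one can compute $\nu$ with the following property. If they act invertibly on a finite-dimensional space $U\subseteq\Q[x]$, then the group $\Gamma\subseteq\GL(U)$ they generate has a subgroup of index at most $\nu$ whose elements are all neat.
\end{lemma}

\begin{proof}
For each $s=s_i$, choose a transcendence basis $y$ of $s^n\C[x]$ among the $s^nx_j$. The tuple $sy$ is algebraically independent, so it has a non-zero maximal Jacobian minor. Fix two primes that divide no denominator of the updates, and modulo which these minors are non-zero. Let $p$ be either of them.

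We first show that a non-zero eigenvalue $\lambda$ of $s$ is a unit at each place above $p$. Scale an eigenfunction $h$ so that it is integral with non-zero reduction. Then $\lambda$ is integral, and $h=\lambda^{-n}s^nh$ is algebraic over $y$. Reduce a relation between $h$ and $y$ and cancel powers of $h$. This gives $Q(h,y)=0$ in characteristic $p$, with $Q(0,\cdot)\neq0$. If $\lambda$ reduced to zero, applying $s$ would give $Q(0,sy)=0$, contradicting the non-zero minor.

Hence $\Gamma$ preserves the lattice $U\cap\Z_{(p)}[x]$ and acts on its reduction, which is a subspace of $\F_p[x]$. Let $\bar\Gamma$ be the finite image of $\Gamma$ on the two reductions together.

A word $w$ also induces the map $(a,v)\mapsto(F_w(a),F_w'(a)v)$ on the disjoint union of the two sets $\F_p^{2n}$. The non-empty products of the $s_i$ induce a finite semigroup $S$ of such maps, and we take $\nu=|S|$. Suppose that $w$ induces an idempotent. Then modulo $p$ it fixes a point at which its Jacobian is idempotent. Filtering $\F_p[x]$ by the order of vanishing at that point shows that $w$ has only the eigenvalues $0$ and $1$. So its image in $\bar\Gamma$ is unipotent.

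Let the word $e$ induce an idempotent $\bar e$ of the minimal ideal of $S$, so that $\bar eS\bar e$ is a group. The words that induce $\bar e$ map onto a subgroup $\bar\Gamma_1\subseteq\bar\Gamma$ of unipotent elements. Suppose that $ewe$ and $ew'e$ induce the same map. Then for some $w''$ both $ewew''$ and $ew'ew''$ induce $\bar e$, and so $\bar\Gamma_1w=\bar\Gamma_1w'$. Thus $\bar\Gamma_1$ has index at most $\nu$.

An element of its preimage in $\Gamma$ has all eigenvalues congruent to $1$ above both primes. The order of a root of unity generated by them is a power of each of the two primes, so it is $1$.
\end{proof}

\subsection{Loops with One Transition}

Fix a word $\sigma$. Let $R=\sigma^n\C[x]$, with fraction field $K$. A polynomial $f$ is finite for $\sigma$ exactly when $\sigma^nf$ is, so we work in $R$, where $\sigma$ is injective. Passing to a power of $\sigma$ does not change the finite elements. By Lemma~\ref{lem:neat}, after passing to $\sigma^{\nu!}$ we may assume that $\sigma$ is neat on the orbit of each finite element of $R$.

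For a finite $f\in R\setminus\{0\}$, let $V$ be its orbit, let $X\subseteq\PP(V^\vee)$ be the variety of homogeneous relations, and let $G\subseteq\GL(V)$ be the closure of the powers of $\sigma$. The group $G$ is connected and preserves $X$.

\begin{lemma}\label{lem:eigen}
Given a non-zero $f\in R\cap\Q[x]$, one can compute a squarefree $q\in\Q[t]$ with $q(0)\neq0$ that vanishes at all eigenvalues of $\sigma$ on $V$, provided that $f$ is finite.
\end{lemma}

\begin{proof}
Put $y_j=\sigma^{j+1}f/\sigma^jf$. If $y_0$ is constant, it is the only eigenvalue. Otherwise let $r\ge1$ be the transcendence degree of $L=\C(y_0,y_1,\dots)$, and let $e=[L:\C(y_0,\dots,y_{r-1})]$. Both are computable, since the chain of fields $\C(y_0,\dots,y_j)$ stops at its first repetition. For $\lambda\in\C$ put $z_j=y_j-\lambda$, and let $Z_\lambda$ be the variety of the relations among $z_0,\dots,z_{e+r-1}$. A \emph{window} is a set of $r$ consecutive coordinates.

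Let $E$ be the set of $\lambda$ for which $0\in Z_\lambda$ and some component of the tangent cone at $0$ dominates all $e+1$ windows. Equivalently, some point of the cone is isolated in its fiber for every window. So (F3) applies to $E$. Assume from now on that $f$ is finite.

\emph{Every $\lambda\in E$ is an eigenvalue.} By (F1) there is a valuation $v$ on $L$ such that $v,v\circ\sigma,\dots,v\circ\sigma^e$ all extend the order at the origin on $\C(z_0,\dots,z_{r-1})$. There are at most $e$ such extensions, so two of these valuations coincide. Hence every $v\circ\sigma^j$ is such an extension, and $v(z_j)>0$ for all $j$. A recurrence $\sum c_j\sigma^jf=0$ reads $\sum c_jy_0\cdots y_{j-1}=0$, which reduces to $\sum c_j\lambda^j=0$.

\emph{Every vertex lies in $E$.} The eigenvalues generate a lattice $\Lambda$. Let $\lambda$ be a vertex of their convex hull in $\Lambda\otimes\R$. A suitable one-parameter subgroup of the torus of $G$ moves a general point of $X$, in the limit, into the generalized eigenspace of $\lambda$. So $G$ has a fixed point $o\in X$ in that eigenspace. It is necessarily the functional $\sigma^jf\mapsto\lambda^j$, and the $z_j$ generate its maximal ideal.

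As $G$ is connected, $\sigma$ preserves each component $C$ of the tangent cone at $o$. It acts on $C$ by an automorphism with $z_j\mapsto z_{j+1}$. Hence each window is a transcendence basis on $C$. The projection of $C$ is then dense in a component of the tangent cone of $Z_\lambda$ of the required kind.

\emph{The remaining eigenvalues.} Eigenfunctions with multiplicatively independent eigenvalues are algebraically independent, so $\Lambda$ has rank at most $n$. The Galois group of the eigenvalues acts faithfully on $\Lambda$. By Minkowski's lemma it embeds in $\GL_n(\F_3)$, so each eigenvalue has degree at most $3^{n^2}$. Each eigenvalue $\mu$ also satisfies $\mu^k=\prod\lambda_i^{k_i}$ with vertices $\lambda_i$ and integers $k_i\ge0$ of sum $k\ge1$. Its Weil height is therefore at most the largest height in the finite set $E$. The algebraic numbers of bounded degree and height can be listed, which gives $q$. If $E$ is infinite, then $f$ is not finite, and any output will do.
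\end{proof}

The Jordan blocks are bounded by degenerating the loop to a differential equation.

\begin{lemma}\label{lem:decide}
It is decidable whether a given $f\in R\cap\Q[x]$ is finite for $\sigma$.
\end{lemma}

\begin{proof}
Take $q$ from Lemma~\ref{lem:eigen}. Suppose that $f\neq0$ is finite, and let $m$ be maximal with $q(\sigma)^mf\neq0$. We compute an upper bound $m'$ for $m$. The decision procedure then tests whether $q(\sigma)^{m'+1}f=0$.

Let $\Delta$ be the logarithm of the unipotent part of $\sigma$ on $V$. It lies in the Lie algebra of $G$, so it is a derivation of the homogeneous coordinate ring $A$ of $X$. Put $V_j=q(\sigma)^jV=\Delta^jV$. Filter $A$ by giving weight at least $j_1+\dots+j_k$ to $V_{j_1}\cdots V_{j_k}$. The associated graded ring $\gr A$ is generated by the classes, in weight $j$, of
\[ h_{ij}=\sigma^iq(\sigma)^jf\qquad(0\le i<\deg q). \]
Its relations are the lowest-weight parts of the homogeneous relations among the $h_{ij}$. As a flat limit of the cone over $X$, its variety has pure dimension $\dim A\le n+1$. Let $Z$ be the variety defined in the same way from the $h_{ij}$ with $j\le n+1$. It has dimension at most $\dim A$, and it is computable from $f$ and $q$.

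The derivation $\Delta$ induces a derivation $\bar\Delta$ of $\gr A$ that maps $V_j/V_{j+1}$ onto $V_{j+1}/V_{j+2}$. For a root $\lambda$ of $q$, let $q_\lambda=q/(t-\lambda)$, and let $g_j$ be the class of $q_\lambda(\sigma)q(\sigma)^jf$ in weight $j$. This class lies in the $\lambda$-eigenspace of $\sigma$, and
\[ g_{j+1}=\lambda q'(\lambda)\,\bar\Delta g_j . \]
The $q_\lambda$ have no common root, so we can choose $\lambda$ with $g_m\neq0$. Then $g_m$ is not nilpotent, because $A$ is a domain and the weights in degree $k$ do not exceed $mk$. Choose a component $C$ of the variety of $\gr A$ on which $g_m\neq0$. By (F2), $\bar\Delta$ acts on $\C(C)$.

Once the generators of weight $j+1$ are algebraic on $C$ over those of weight at most $j$, all generators are. The generators of weight $0$ include the non-constant $g_0$. So those of weight at most $n$ have transcendence degree $\dim A$, and $C$ projects densely into a component of $Z$. On that component, the first irreducible relation among $g_0,\dots,g_{n+1}$ determines the differential field generated by $g_0$, with derivation $g_j\mapsto g_{j+1}$. In this field $g_0$ is finite, with an orbit of dimension $m+1$.

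There are finitely many choices of a root of $q$ and a component of $Z$. Apply Corollary~\ref{cor:point} to each resulting differential field, and take the largest bound.
\end{proof}

\begin{lemma}\label{lem:algclosed}
Let $V\subseteq R$ be finite-dimensional and $\sigma$-stable, with $1\in V$. Every $h\in R$ that is algebraic over $\C(V)$ is finite.
\end{lemma}

\begin{proof}
The map $\sigma$ induces an automorphism of the projective variety $X$ defined by $V$, whose function field is $\C(V)$. Let $F$ be the algebraic closure of $\C(V)$ in $K$. Then $\sigma F\subseteq F$, with equality by comparing degrees over $\C(V)$. So $\sigma$ induces an automorphism of the normalization $X'$ of $X$ in $F$.

The morphism $\C^n\to X$ lifts to a dominant morphism $\C^n\to X'$. A polynomial in $F$ can have a pole only along a prime divisor whose generic point is outside the image, and there are finitely many of those. The polar divisors of the polynomials $\sigma^jh$ are translates of one divisor, so their multiplicities are bounded. Hence all $\sigma^jh$ lie in one Riemann--Roch space of $X'$, which has finite dimension.
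\end{proof}

\begin{theorem}\label{thm:one}
Given one polynomial update over $\Q$ and an integer $k$, one can compute $N$ such that every finite polynomial of degree at most $k$ has an orbit of degree at most $N$.
\end{theorem}

\begin{proof}
It suffices to compute the subspace $P$ of finite elements in a given finite-dimensional $W\subseteq R$ defined over $\Q$, since its orbit can then be generated directly. Choose $f\in P$ with $r=r(f)$ maximal, and a component $Y\supseteq P$ of $W_r$. Let $L$ be the algebraic closure in $K$ of the field generated by the orbit of $P$.

Consider a formal curve in $Y$ through $f$, and suppose that $g_1,\dots,g_{i-1}\in P$. If $q\neq0$ and $q(\sigma)f=0$, then Lemma~\ref{lem:deform} gives $q(\sigma)g_i\in L\cap R$. This element is finite by Lemma~\ref{lem:algclosed}, so $g_i\in P$. It follows that $Y=P$.

Thus $P$ is one of the components of $W_0,\dots,W_n$. List the components that are linear subspaces defined over $\Q$, and test a basis of each by Lemma~\ref{lem:decide}. The sum of those that pass is $P$.
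\end{proof}

\subsection{Loops with Several Transitions}\label{sec:many}

Now consider one location with finitely many updates and finitely many vector fields, all over $\Q$. Let $P$ be a set of rational polynomials of degree at most $k$ that are finite for the whole system, with $1\in P$. Let $V$ be the sum of their complex orbits. We do not know $P$ or $V$. A bound is called \emph{computable} if it can be computed without them.

A \emph{run} is a product of updates and flows $e^{tD}$ with $t\in\C$, viewed in $\End(V)$. A word is a run without flows. Runs act on $V^\vee$ on the right. They preserve the closure $Z\subseteq V^\vee$ of the set of evaluations at points of $\C^n$. For flows this holds because, for small $t$, they move points along solutions. The variety $Z$ is irreducible and spans $V^\vee$.

For $g\in\End(V)$, define the \emph{rank}
\[ \rk g=\dim\overline{Zg}=\max_{a\in\C^n}\dim\{d_a(gh):h\in V\}\ \le n , \]
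and write $\lin g$ for the rank of $g$ as a linear map. The conditions $\rk g\ge\rho$ and $\lin g\ge\rho$ are open. For runs, $\rk(gg')\le\min(\rk g,\rk g')$. Moreover,
\begin{equation}\label{eq:lin}
\rk(gg')=\rk g'\quad\Longrightarrow\quad\lin(gg')=\lin g',
\end{equation}
because $\overline{Zgg'}=\overline{Zg'}$ in that case. We work under the following hypothesis, which is automatic if there are no vector fields.
\begin{quote}
(H)\quad Deleting the flows from a run does not lower its rank.
\end{quote}

\begin{definition}
Let $\Omega_L$ be the set of products of at most $L$ factors, each of which is a flow or a power of a word of length at most $L$. A set $S\subseteq\End(V)$ is \emph{covered by $\Omega_L$ in dimension $d$} if
\[ \xi S\subseteq\overline{\xi\Omega_L} \]
whenever $\xi$ lies in a closed subset of a power of $V^\vee$ that has dimension at most $d$ and is stable under all runs.
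\end{definition}

The closure of a covered set is covered. If $S$ and $S'$ are covered by $\Omega_L$ and $\Omega_{L'}$, then $SS'$ is covered by $\Omega_{L+L'}$. We record three further facts.

\paragraph{Degrees:} By repeated use of Theorems~\ref{thm:ode} and~\ref{thm:one}, we can compute a bound $\beta(L,j)$ on the degree of $wf$, for all $w\in\Omega_L$ and all finite $f$ of degree at most $j$.

\paragraph{Patterns:} Let $u$ be a word. Its $n$th power kills the nilpotent part of $V$, and by Lemma~\ref{lem:neat} a computable power $u^M$ is neat on the invertible part. So for $i\ge n$, the set $\{u^{i+Mj}:j\ge0\}$ has irreducible closure. Hence $\Omega_L$ is the union of a computable finite list of \emph{patterns}. A pattern is a product of fixed words, such progressions, and sets $\{e^{tD}:t\in\C\}$. Products of patterns have irreducible closure. The rank of such a product is the largest, and hence the generic, rank of its elements.

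\paragraph{Witnesses of rank:} There is a subspace $W\subseteq V$ of computably bounded degree such that the rank of every word $w$ is the Jacobian rank of $wW$. To find the bound, let $f_c$ be the polynomial of degree $k$ with indeterminate coefficients $c$. Start from the ideal of $f_c(x)-f_c(x')$ in $\Q[c,x,x']$. Add the images of its generators under the updates and the vector fields, acting on $x$ and $x'$ together, until the ideal is stable. This takes finitely many rounds. Let $W$ be obtained from $P$ by the same number of rounds. Then $W$ and $V$ have the same level sets in $\C^n$, and hence so do $wW$ and $wV$.

\medskip
We will show that a computable $\Omega_L$ covers all runs. We begin with groups.

\begin{lemma}\label{lem:group}
Let $G\subseteq\End(V)$ be the group of all maps with a given kernel and a given complementary image. Let $S_1,\dots,S_r\subseteq\Omega_L$ have irreducible closures, and let each $S_i$ contain a word $s_i\in G$ of length at most $L$. Then the group generated by the sets $S_i\cap G$ is covered by $\Omega_{L'}$ in dimension $d$, with $L'$ computable from $L$, $r$ and $d$.
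\end{lemma}

\begin{proof}
Let $e$ be the identity of $G$. By Lemma~\ref{lem:neat}, the group $\Gamma$ generated by the $s_i$ has a subgroup $\Gamma_1$ of neat maps of index at most $\nu$. We make $\nu$ computable by maximizing over all choices of the $s_i$.

For every product $\gamma=s_{i_1}\cdots s_{i_j}\in\Gamma_1$ with $1\le j<2\nu$, form the set
\[ S_{i_1}\cdots S_{i_j}\,\{\gamma,\gamma^2,\dots\}. \]
Its closure is irreducible, since $\gamma$ is neat. The closure of the positive powers of $\gamma$ contains $\gamma^{-1}$ and $e$. So the closure of the displayed set contains $e$ and the products
\begin{equation}\label{eq:prods}
(S_{i_1}\cap G)\cdots(S_{i_j}\cap G).
\end{equation}
Let $T$ be the product of all these sets, in any order. Then $\overline T$ is irreducible and contains $e$ and all the products~\eqref{eq:prods}. Also $ge=g$ for $g\in T$.

Let $\xi$ lie in a stable closed set of dimension at most $d$. The sets $\overline{\xi T^j}$, for $j\ge1$, form an increasing chain of irreducible subsets of it. So $Y=\overline{\xi T^{d+1}}$ is stable under $\overline T$, and it contains $\xi e$. The set $H=\{g\in G:Yg\subseteq Y\}$ is a closed subsemigroup, hence a group, and it contains the products~\eqref{eq:prods}.

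For each right coset $c$ of $\Gamma_1$, choose products $r_c,r'_c$ of fewer than $\nu$ of the $s_i$ with $\Gamma_1r_c=c$ and $cr'_c=\Gamma_1$. Take empty products for $c=\Gamma_1$. Given $y_j\in S_{i_j}\cap G$, put $c_j=\Gamma_1s_{i_1}\cdots s_{i_j}$. Then
\[ y_1\cdots y_t=\Bigl(\prod_{j=1}^t\,(r_{c_{j-1}}y_jr'_{c_j})(r_{c_j}r'_{c_j})^{-1}\Bigr)r_{c_t}\ \in\ Hr_{c_t}. \]
Hence $\xi y_1\cdots y_t\in\overline{\xi T^{d+1}r_{c_t}}$. The sets $T^{d+1}r_c$ lie in a computable $\Omega_{L'}$. This covers the generated semigroup, and therefore its closure, which contains the generated group.
\end{proof}

\begin{lemma}\label{lem:cover}
Assume (H). Given $\rho$ and $d$, one can compute $L$ such that the runs of rank at least $\rho$ are covered by $\Omega_L$ in dimension $d$.
\end{lemma}

\begin{proof}
We use descending induction on $\rho$. The case $\rho>n$ is empty. Let $\Omega_{L_0}$, with $L_0\ge1$, cover the runs of rank greater than $\rho$ in dimension $d+n+n^2$. A \emph{block} is a product of two patterns of $\Omega_{L_0}$ that has rank $\rho$. Form a graph on the blocks, with an edge $b\to c$ if $bc$ has rank $\rho$. We do not know this graph, but we have a computable bound $q$ on its number of vertices.

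\emph{Step 1: reduction to walks.} Let $w$ be a run of rank $\rho$, and let $\xi$ be as in the definition of covering. Consider the tuples of $n$ directional derivatives at a common point of $\C^n$. Their closure in $(V^\vee)^n$ has dimension at most $n+n^2$, and it is stable under runs by the chain rule. Let $\theta$ be the tuple of partial derivatives at a general point, so that $\theta w$ spans a space of dimension $\rho$. Put $\xi'=(\xi,\theta)$.

Choose $m$ minimal with $\xi'w\in\overline{\xi'\Omega_{L_0}^m}$, and choose patterns with $\xi'w\in\overline{\xi'\cY_1\cdots\cY_m}$. The component $\theta$ shows that $\cY_1\cdots\cY_m$ has rank at least $\rho$. No product $\cY_i\cY_{i+1}$ has rank greater than $\rho$. Otherwise a dense subset of it, and hence all of it, would be covered by $\Omega_{L_0}$, contradicting the minimality of $m$.

Grouping the $\cY_i$ in pairs therefore gives a walk in the graph, followed by at most one pattern. A walk meets at most $q$ strongly connected components. So it suffices to cover the products along walks inside one component, and we may assume that this component has an edge.

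By~\eqref{eq:lin}, the generic value of $\lin$ does not increase along an edge. It is thus a constant $\ell$ on the component, and it is also the generic value on $bc$ for each edge $b\to c$. We will use an elementary fact: if each factor of a product of linear maps, and each product of two adjacent factors, has linear rank $\ell$, then so does the whole product.

\emph{Step 2: short connecting words.} Fix an edge $a_1\to a_0$ of the component. For every vertex $b$, fix a walk from $a_0$ to $b$ and a walk from $b$ to $a_1$, each with between $1$ and $q$ edges. Choose a word from the block at each position of these walks, except at the endpoint $b$. Use one word $h_0$ for all the initial positions, and one word $h_1$ for all the final positions. Let $\alpha_b$ and $\omega_b$ be the resulting products, so that $\alpha_b$ begins with $h_0$ and $\omega_b$ ends with $h_1$. Choose two more words $z_b,z'_b\in b$, and put
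\[ s_b=\alpha_bz_b\omega_b,\qquad s_{bc}=\alpha_bz_bz'_c\omega_c\quad\text{for each edge }b\to c. \]
We require that $h_1h_0$ has rank $\rho$, and so does every product of two adjacent chosen words in any $s_b$ or $s_{bc}$.

These requirements can be met by words of computably bounded length. Each of them concerns two independently chosen words along an edge. By (H), it can be met with all flow times equal to zero. It is then ensured by the non-vanishing of a suitable Jacobian minor, formed from elements of $W$ and evaluated at a suitable point. By irreducibility, the product $\Phi$ of these minors is a non-zero function of the exponents $j$ in the progressions $u^{i+Mj}$.

Fix all exponents but one. Then $\Phi$ is a polynomial, of computably bounded degree $Q$, in sequences of the form $j\mapsto\varphi(u^{Mj}h)$. Here $\varphi$ is a linear functional, and $h$ is a finite polynomial of degree bounded in terms of $\beta$. The orbits under $u$ of all such $h$, including $h=1$, span a space of dimension at most a computable $B$. So $\Phi$ lies in a shift-stable space of sequences of dimension at most $B^Q$. If it is non-zero, it is non-zero at some $j<B^Q$. Lowering the exponents one at a time gives the bound.

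Every chosen word $z$ now has a successor $z'$, in some block $c$, with $\rk(zz')=\rho$. By openness, the same holds for a generic element of $c$ in place of $z'$. So $\lin z\ge\ell$ by~\eqref{eq:lin}, and equality follows. By~\eqref{eq:lin} again, all the adjacent products have linear rank $\ell$. Hence, acting on $V^\vee$, all $s_b$ and $s_{bc}$ have the kernel of $h_0$ and the image of $h_1$. These are complementary, because $\lin(h_1h_0)=\ell$. So all $s_b$ and $s_{bc}$ lie in one group $G$ as in Lemma~\ref{lem:group}.

\emph{Step 3: passing through the group.} Apply Lemma~\ref{lem:group} to the sets $\alpha_b\,b\,\omega_b$ and $\alpha_b\,bc\,\omega_c$. The group $H$ generated by their elements in $G$ is covered by a computable $\Omega_{L'}$.

Let $b_1,\dots,b_t$ be a walk in the component, and write $\alpha_i,\omega_i$ for $\alpha_{b_i},\omega_{b_i}$. For generic $y_i\in b_i$, the maps $g_i=\alpha_iy_i\omega_i$ and $g_i'=\alpha_iy_iy_{i+1}\omega_{i+1}$ have linear rank $\ell$, so they lie in $H$. We have
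\[ y_i=y_i\omega_i\,g_i^{-1}\,\alpha_iy_i . \]
Indeed, $V^\vee y_i=V^\vee\alpha_iy_i$ by equality of linear ranks, and $\omega_ig_i^{-1}\alpha_iy_i$ is the identity on this space because $g_ig_i^{-1}\alpha_i=\alpha_i$. Multiplying these identities gives
\[ y_1\cdots y_t=y_1\omega_1\,\bigl(g_1^{-1}g_1'\,g_2^{-1}g_2'\cdots g_t^{-1}\bigr)\,\alpha_ty_t\ \in\ b_1\omega_1H\alpha_tb_t . \]
The right-hand side is covered with a computable bound that does not depend on $t$. By density, so is $b_1\cdots b_t$.
\end{proof}

\begin{theorem}\label{thm:many}
From the updates, the vector fields and $k$, one can compute $N$ that bounds the degree of every space $V$ as above that satisfies (H).
\end{theorem}

\begin{proof}
Take $L$ from Lemma~\ref{lem:cover} with $\rho=0$ and $d=n+1$, and put $N=\beta(L,k)$. The polynomials $wf$, for runs $w$ and $f\in P$, span $V$. Choose one of the largest degree $e$, and a point $a$ at which its part of degree $e$ is non-zero. The functional
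\[ \xi(h)=\lim_{t\to\infty}t^{-e}h(ta) \]
lies in the closure of the cone over $Z$. This closure is stable under runs and has dimension at most $n+1$. So $\xi w\in\overline{\xi\Omega_L}$. Since $\xi(wf)\neq0$, some $w'\in\Omega_L$ has $\xi(w'f)\neq0$. Therefore $e\le\deg w'f\le N$.
\end{proof}

\subsection{General Transition Systems and Hybrid Systems}

A \emph{polynomial hybrid system over $\Q$} has finitely many locations $\ell$, each with a vector field $D_\ell$, and finitely many transitions $(\ell,m,F)$ from $\ell$ to $m$ with update $F$. All vector fields and updates are polynomial with rational coefficients. Transition systems are the case $D_\ell=0$. We omit guards, mode invariants and initial sets, because the closure conditions of~\cite{S12} do not involve them.

A collection of finite-dimensional spaces $V_\ell$ of smooth functions is \emph{closed} if $D_\ell V_\ell\subseteq V_\ell+\R$ at each location and $V_m\circ F\subseteq V_\ell+\R$ for each transition $(\ell,m,F)$. Orbits and finite polynomials at a location are defined by the same operations.

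\begin{definition}
An update is \emph{nonsingular} if its Jacobian determinant is not the zero polynomial. A vector field is \emph{linearizable} if $x_1,\dots,x_n$ are finite for it. A hybrid system is \emph{admissible} if, inside each strongly connected component of its graph of locations, either all updates are nonsingular or all vector fields are linearizable.
\end{definition}

Admissibility is decidable by Theorem~\ref{thm:ode}. Every ODE and every transition system is admissible.

\begin{lemma}\label{lem:discretize}
Given a linearizable vector field $D$ over $\Q$, one can compute an update $\sigma$ over $\Q$ that has the same finite-dimensional stable subspaces in $\C[x]$.
\end{lemma}

\begin{proof}
We have $\C[x]=\bigoplus_{\lambda\in\Lambda}B_\lambda$, where $B_\lambda$ is the generalized eigenspace of $D$ and $B_\lambda B_\mu\subseteq B_{\lambda+\mu}$. The lattice $\Lambda$ is spanned by the eigenvalues on the orbits of the $x_i$. These eigenvalues generate a Galois number field $K$.

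Let $\nu_1,\dots,\nu_r$ be a basis of $\mathrm{Hom}(\Lambda,\Z)$. Choose distinct primes $p_1,\dots,p_r$ that split completely in $K$. Choose $a_i\in K$ with valuation $1$ at one prime $\mathfrak p_i$ above $p_i$, and valuation $0$ at all other primes above $p_1\cdots p_r$. Put
\[ \chi(\lambda)=\prod_i\ \prod_{\tau\in\mathrm{Gal}(K/\Q)}\tau(a_i)^{\nu_i(\tau^{-1}\lambda)} . \]
This character commutes with the Galois group. It is injective, since its valuation at $\mathfrak p_i$ is $\nu_i(\lambda)$.

Let $\sigma$ act on $B_\lambda$ as $\chi(\lambda)\exp(D-\lambda)$. This is a computable ring automorphism defined over $\Q$. By the Jordan decomposition, a finite-dimensional space is stable under $\sigma$, or under $D$, exactly when it is graded and its $\lambda$-part is stable under $D-\lambda$ for each $\lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
Given an admissible polynomial hybrid system over $\Q$ and an integer $k$, one can compute $N$ with the following property. Let $(V^*_\ell)$ be the largest closed collection of polynomials of degree at most $N$. For every closed collection $(V_\ell)$ of smooth functions, every polynomial of degree at most $k$ in $V_\ell$ belongs to $V^*_\ell$.
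\end{theorem}

\begin{proof}
We must bound the degrees in the orbits of the finite polynomials of degree at most $k$. A path passes through each strongly connected component at most once. A transition between components multiplies degrees by at most the degree of its update. So it suffices to obtain such a bound for one component and every $k$, and then to compose the bounds. If the vector fields of the component are linearizable, Lemma~\ref{lem:discretize} replaces them by self-loops. We may thus assume that there are no vector fields, or that all updates are nonsingular.

We pass to a single location with a copy $x^{(\ell)}$ of the variables for each $\ell$. A transition $(\ell,m,F)$ sets $x^{(m)}:=F(x^{(\ell)})$ and sets all other copies to zero. The field $D_\ell$ acts on $x^{(\ell)}$ only. Let $P$ consist of $1$ and the $f(x^{(\ell)})$, for rational $f$ of degree at most $k$ that are finite at $\ell$. The space $V$ of Section~\ref{sec:many} is then $\C+\sum_\ell U_\ell(x^{(\ell)})$, where $(U_\ell)$ is the sum of the orbits in the original system.

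It remains to check (H) when the updates are nonsingular. Each flow induces an automorphism of each algebra $\C[U_\ell]$. Each transition $(\ell,m,F)$ induces an injection $\C[U_m]\to\C[U_\ell]$. So a run without transitions has the rank of the identity. A run whose transitions form a path ending in $m$ has as its rank the transcendence degree of $\C[U_m]$. Every other run has rank $0$. In no case does the rank depend on the flows, and Theorem~\ref{thm:many} applies.
\end{proof}

\begin{corollary}\label{cor:state}
For an arbitrary polynomial hybrid system over $\Q$, it is decidable whether some closed collection contains $x_1,\dots,x_n$ at every location. If so, such a collection can be computed.
\end{corollary}

\begin{proof}
Test each vector field for linearizability by Theorem~\ref{thm:ode}. If one fails, the answer is no. Otherwise the system is admissible, and we apply Theorem~\ref{thm:main} with $k=1$.
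\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

For polynomial ODEs, transition systems and admissible hybrid systems over $\Q$, the template of the change-of-bases method can be computed from the degree of the functions of interest. A function that the iteration discards from this template belongs to no linearizing abstraction.

Two questions remain. First, Theorem~\ref{thm:main} does not cover a strongly connected component that has both a singular update and a non-linearizable vector field. Our proof needs hypothesis (H) there, in order to choose connecting words that are polynomial maps. Second, the bounds come from quantifier elimination and Noetherian arguments, and we have neither estimated nor implemented them. Example~\ref{ex:ode} shows that $N$ can be exponential in the bit size of a planar quadratic ODE. The true growth of $N$ is open.

\end{document}
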